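# Every Call is a Channel Use: Global Optimization of Black-Box Functions at Shannon Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Instance-dependent guarantees for Lipschitz optimization count the well-separated points of near-optimal sets. The resulting bounds are exponential in the dimension $d$, even for a single cone. We replace this count by a Shannon capacity. Blur the objective with Gaussian noise, and view the points that then look as good as the maximizer as the inputs of a Gaussian channel. If this channel has capacity at most $C$ at every scale, one parameter-free algorithm reaches regret $\varepsilon$ with
$$e^{\,C+O(\sqrt{C\ln 2d})}\cdot \mathrm{poly}\big(d,\ln(1/\varepsilon)\big)$$
evaluations. The leading term $C$ is optimal. The capacity exceeds the logarithm of a level-set volume ratio by at most 1, which removes the exponential overhead from the classical bounds, and it is at most $1/2$ for the Rastrigin function in every dimension. We also prove that capacity is the exact exponent for maximizing a blurred function over an arbitrary compact set, and we locate the threshold for polynomial complexity under the standard linear growth condition. All bounds concern evaluations. The computation between evaluations is exponential in $d$.

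## 1 Introduction

A global optimizer must locate the highest value of a function that it can only probe point by point. When a probe is an experiment or a long simulation, the number of evaluations is the cost that matters. Lipschitz continuity is the usual assumption that makes this number finite, and the Lipschitz constant $k$ is rarely available.

Fourati et al. (2025a) address this setting with ECP, which evaluates a candidate only if it passes an acceptance test. They prove a regret of order $kn^{-1/d}$ after $n$ evaluations. That rate is minimax optimal, but pure random search attains it too. As they point out, the functions behind the lower bound are narrow spikes with little resemblance to practical objectives. This leaves the main question open: how many evaluations does a given objective need when nothing is known about it in advance?

The established answer uses packing numbers of near-optimal sets, and it carries a factor $2^{\Theta(d)}$. Each promising cell has exponentially many sub-cells at half its scale, and each sub-cell costs an evaluation.

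We introduce *Gaussian Codebook Search* (GCS), in which cells are Gaussian distributions. Polynomially many evaluations drawn from one Gaussian estimate the mean of $f$ under all of its neighbours at once. A new cell is therefore accepted only if it is statistically distinguishable from those already accepted. The accepted cells form a code for the Gaussian channel, so their number is limited by its capacity.

The contributions are as follows.

(1) GCS needs no Lipschitz constant and uses $e^{(1+o(1))C}\,\mathrm{poly}(d,\ln(1/\varepsilon))$ evaluations (Theorems 1 and 2). The main tool is a strong converse for the Gaussian channel whose remainder does not depend on the dimension (Lemma 2).

(2) We show that $C\le 1+\ln V$, where $V$ is the largest ratio between the volume of a near-optimal set and that of the ball which Lipschitz continuity places inside it (Theorem 3). The cost is thus nearly linear in $V$ and polynomial in $d$.

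(3) We prove matching lower bounds, both for Lipschitz optimization (Proposition 1) and for blurred maximization over every compact set (Theorem 4).

(4) We treat two classes on which capacity improves exponentially on counting arguments. If $f$ decays from its maximum with slope at least $k/(1+\gamma)$, where $\gamma\le1$, the complexity is $e^{\Theta(\gamma^2d)}$ up to polynomial factors (Theorem 5). Multimodal functions with quadratic growth that are separable in an unknown basis need only polynomially many evaluations (Theorem 6).

## 2 Related Works

Adaptation to unknown smoothness is achieved by SOO (Munos, 2011), AdaLIPO (Malherbe and Vayatis, 2017) and SequOOL (Bartlett et al., 2019). Their guarantees improve on random search when near-optimal sets are small, with constants exponential in $d$. For known $k$, Bachoc et al. (2021) and Zhao (2026) determine the cost of *certifying* a solution, again up to factors exponential in $d$. ECPv2 (Fourati et al., 2025b) reduces the computation of ECP in high dimension and keeps the rate $n^{-1/d}$.

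Polynomial dependence on $d$ is known for objectives close to convex. Annealing tolerates relative errors of order $1/d$ (Belloni et al., 2015; Mangoubi and Vishnoi, 2018). Risteski and Li (2016) showed by smoothing that additive errors of order $1/\sqrt d$ are the threshold at constant accuracy. Theirs is the closest precedent for Theorem 5. Graduated optimization (Hazan et al., 2016) follows a single optimum through decreasing levels of blur and requires local strong convexity. GCS allows many competing optima and charges for them by their capacity. For smooth sums of ridge functions, the hidden directions can also be recovered by dedicated methods (Fornasier et al., 2021).

Several ingredients are borrowed. The estimator combines multiple importance sampling (Veach and Guibas, 1995) with truncation and a median of blocks. Papini et al. (2019) share samples between distributions in this way for policy search. Coverability (Xie et al., 2023) and the $\chi^2$-capacity of Eldowa et al. (2024) measure the cost of exploring a whole fixed family of distributions. Here only the near-optimal members at each scale are charged. Exponentials of information quantities also govern channel resolvability (Han and Verdú, 1993) and importance sampling (Chatterjee and Diaconis, 2018). Our acceptance rule is a form of the greedy code construction of Feinstein (1954), and Lemma 2 uses the transport method of Marton (1986).

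## 3 Problem Statement

Let $f:\mathbb R^d\to\mathbb R$ be a Borel function of at most polynomial growth that attains its maximum $f^\star$. The algorithm is given a point $x_0$ and a radius $D$ such that some maximizer $x^\star$ lies in the closed Euclidean ball $\mathbb B(x_0,D)$. It may evaluate $f$ anywhere; Remark 1 treats bounded domains. After evaluations at $x_1,\dots,x_n$, the regret is
$$\mathcal R(n)=f^\star-\max_{i\le n}f(x_i).$$
We write $n_f(\varepsilon,\delta)$ for the least $n$ at which GCS has $\mathcal R(n)\le\varepsilon$ with probability at least $1-\delta$. The class of $k$-Lipschitz functions is $\mathrm{Lip}(k)$. All constants in $O(\cdot)$ are absolute.

Let $\xi$ be a standard Gaussian vector and $G_{\mu,\sigma}$ the density of $\mu+\sigma\xi$. The blurred objective and its local fluctuations are
$$F_\sigma(\mu)=\mathbb Ef(\mu+\sigma\xi),\qquad v_\sigma(\mu)^2=\operatorname{Var}f(\mu+\sigma\xi),\qquad s_\sigma(\mu)=\sup_{\|\mu'-\mu\|\le\sigma}v_\sigma(\mu').$$
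If $f\in\mathrm{Lip}(k)$, then $s_\sigma\le k\sigma$ by the Gaussian Poincaré inequality. A *precision* is a power of two $B\ge\max\{d,128\}$.

**Definition 1 (Rivals).** At precision $B$ and scale $\sigma$, the rivals of a point $z$ are
$$\mathrm{Riv}_\sigma(z)=\Big\{\mu\in\mathbb R^d:\ F_\sigma(\mu)+\frac{s_\sigma(\mu)}B\ \ge\ F_\sigma(z)-\frac{s_\sigma(z)}B\Big\}.$$

**Definition 2 (Capacity).** For $S\subseteq\mathbb R^d$, let $\mathrm{Cap}_\sigma(S)=\sup I(X;X+\sigma\xi)$, in nats. The supremum is over random vectors $X$, independent of $\xi$, that take finitely many values in $S$. We set $\mathrm{Cap}_\sigma(\emptyset)=0$.

Neither definition involves a Lipschitz constant. Capacity differs sharply from packing: a ball of radius $\sigma$ has capacity at most $1/2$, although it contains $2^d$ points at mutual distance at least $\sigma/2$.

## 4 Gaussian Codebook Search (GCS)

A *run* has a precision $B$, a codebook size $M$ and a number of rounds $H$. It uses
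$$\sigma_h=BD\,(1-1/B)^{h/2},\qquad \Omega=\mathbb B(x_0,B\sigma_0),\qquad \alpha=B^{-8},\qquad T=8(B^2+H)+1 .$$
Let $\mathcal N_h$ be a maximal $\alpha\sigma_h$-separated subset of $\Omega$.

A *codebook* is a finite set of Gaussian densities. We write $U$ for their pointwise maximum and $\Sigma$ for their sum, with $U=0$ for the empty codebook.

**Definition 3 (Acceptance and Coverage).** Given a codebook, a Gaussian density $G$ is *acceptable* if $\int(G-U)_+>\alpha$. It is *covered* if $\int(G-B^4U)_+\le B^{-3}$.

A *block* consists of $B^8$ independent points from each density in the codebook. Its estimate of $F_\sigma(\mu)$ is
$$\frac{\sum_i w(x_i)f(x_i)}{\sum_i w(x_i)},\qquad\text{where}\quad w=\frac{\min\{G_{\mu,\sigma},\,B^4U\}}{\Sigma}.\tag{1}$$
The same block serves every $\mu$.

**Algorithm 1: one run of GCS**

> **Input:** $B,M,H,x_0,D,f$.
>
> Start with the codebook $\{G_{x_0,\sigma_0}\}$. For $h=1,\dots,H$:
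>
> 1. Draw $T$ fresh blocks from the current codebook and evaluate $f$ on them.
> 2. List the $\mu\in\mathcal N_h$ for which $G_{\mu,\sigma_h}$ is covered. For each, let $\hat F(\mu)$ be the median of its $T$ estimates (1) at scale $\sigma_h$. Stop if the list is empty.
> 3. Start a new, empty codebook and scan the list in decreasing order of $\hat F$. Add $G_{\mu,\sigma_h}$ whenever it is acceptable for the new codebook. End the scan once $M$ densities have been added.

A run makes at most $HTMB^8\le 9B^{10}MH^2$ evaluations. GCS performs one run for every triple $(B,M,H)$ of powers of two in which $B$ is a precision, in nondecreasing order of $B^{10}MH^2$. It reports the best point evaluated so far, and has nothing to tune.

**Remark 1 (Bounded Domains).** Suppose $f\in\mathrm{Lip}(k)$ is defined only on a convex compact set with projection $\Pi$. Apply GCS to $\tilde f(x)=f(\Pi x)-\|x-\Pi x\|$. This function is $(k+1)$-Lipschitz and has the same maximum. Each of its values costs one evaluation of $f$, at a point that is at least as good. Our results then hold with the capacities and volumes of $\tilde f$.

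## 5 Theoretical Analysis

We first study a single round, then follow the codebook across scales, and finally derive regret bounds and their converses. Proofs are in Appendix A.

### 5.1 Acceptance Condition Analysis

A covered Gaussian needs no evaluations of its own.

**Lemma 1 (Shared Estimation).** *Fix a codebook and a covered density $G_{\mu,\sigma}$. For odd $T$, the median $\hat F$ of $T$ independent estimates (1) satisfies $|\hat F-F_\sigma(\mu)|\le v_\sigma(\mu)/(2B)$ with probability at least $1-e^{-T/4}$.*

Each accepted density raises $\int U$ by more than $\alpha$, so $M$ acceptances give $\int U\ge\alpha M$. In coding terms, maximum-likelihood decoding of the accepted centres succeeds with probability at least $\alpha$. Fano's inequality bounds $\ln M$ only by about $C/\alpha$, which is useless when $\alpha$ is this small. The next lemma makes the dependence on $\alpha$ logarithmic.

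**Lemma 2 (Dimension-Free Strong Converse).** *Let $\mathrm{Cap}_\sigma(S)\le C$ and $\alpha\in(0,1)$. If $c_1,\dots,c_M\in S$ satisfy $\int\max_jG_{c_j,\sigma}\ge\alpha M$, then for every $\theta\in(0,1]$,*
$$\ln M\le(1+\theta)\,C+\frac7\theta\ln\frac4\alpha .$$
*In particular, $M<e^{(1+\theta)C}B^{60/\theta}$ when $\alpha=B^{-8}$.*

### 5.2 Codebook Analysis and Evaluation Complexity

A rival does no harm if the search can also succeed from it. The following definition charges only for the other rivals.

**Definition 4 (Route).** Fix a precision $B$. A route of length $L$ and capacity at most $C$ is a sequence of sets $Z_0=\{x_0\}$ and $Z_1,\dots,Z_L\subseteq\Omega$ with the following property. For every $1\le h\le L$ and $z\in Z_{h-1}$, there is $z'\in Z_h$ such that
$$\|z'-z\|\le\sigma_{h-1}\sqrt{\ln B}\qquad\text{and}\qquad \mathrm{Cap}_{\sigma_h}\big(\mathrm{Riv}_{\sigma_h}(z')\setminus Z_h\big)\le C .$$
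The route has *accuracy* $\varepsilon$ if $F_{\sigma_L}-s_{\sigma_L}/B\ge f^\star-\varepsilon$ on $Z_L$.

Routes appear only in the analysis. GCS does not know them.

**Theorem 1 (Evaluation Complexity).** *Suppose that at some precision $B$ there is a route of length $L$, capacity at most $C$ and accuracy $\varepsilon$. Then for all $\theta\in(0,1]$ and $\delta\in(0,1)$,*
$$n_f(\varepsilon,\delta)\le e^{(1+\theta)C}\,B^{O(1/\theta)}\,\big(L+\ln(1/\delta)\big)^3 .$$

### 5.3 Regret Analysis

The simplest route stays at $x^\star$. For $f\in\mathrm{Lip}(k)$ and $0<\varepsilon\le kD$, define
$$C_f(\varepsilon)=\sup\Big\{\mathrm{Cap}_\sigma\big(\mathrm{Riv}_\sigma(x^\star)\big):\ \frac{\varepsilon}{4k\sqrt d}\le\sigma\le BD\Big\}.$$

**Theorem 2 (Capacity Bound).** *For every $f\in\mathrm{Lip}(k)$, every precision $B$, and all $0<\varepsilon\le kD$, $\theta\in(0,1]$ and $\delta\in(0,1)$,*
$$n_f(\varepsilon,\delta)\le e^{(1+\theta)C_f(\varepsilon)}\,B^{O(1/\theta)}\,\ln^3\frac{2kD}{\varepsilon\delta}.$$

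Taking the smallest precision and optimizing $\theta$ gives the bound in the abstract.

To compare it with the classical theory, let $\mathcal X_r=\{f\ge f^\star-r\}$. This set contains $\mathbb B(x^\star,r/k)$. With $\lambda$ denoting Lebesgue measure, put
$$V_f(\varepsilon)=\sup_{r\ge\varepsilon}\frac{\lambda(\mathcal X_r)}{\lambda(\mathbb B(x^\star,r/k))},\qquad V_f=\sup_{\varepsilon>0}V_f(\varepsilon).$$

**Theorem 3 (Capacity Is at Most Log-Volume).** *In the setting of Theorem 2, $\mathrm{Cap}_\sigma(\mathrm{Riv}_\sigma(x^\star))\le 1+\ln V_f$ for every $\sigma>0$. Moreover,*
$$n_f(\varepsilon,\delta)\le V_f(\varepsilon)^{1+\theta}\,(2d)^{O(1/\theta)}\,\ln^3\frac{2kD}{\varepsilon\delta}.$$

The ratio at level $r$ is at most the number of balls of radius $r/k$ needed to cover $\mathcal X_r$. For example, the upper envelope of $m$ cones of slope $k$, with arbitrary centres and heights, has $V_f\le m$. GCS maximizes it with $m^{1+\theta}\mathrm{poly}(d,\ln(1/\varepsilon))$ evaluations.

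The usual rates follow as well. On a bounded domain, suppose $N_r$ balls of radius $r$ cover $\mathcal X_r$. The level set of the extension in Remark 1 lies in $\mathcal X_r+\mathbb B(0,r)$, so $V_{\tilde f}(\varepsilon)\le(2k+2)^d\sup_{r\ge\varepsilon}N_r$. Hence GCS is no-regret. In fixed dimension, it needs $\varepsilon^{-d'-o(1)}$ evaluations when $N_r=O(r^{-d'})$ as $r\to0$.

The coefficient of the capacity cannot be lowered.

**Proposition 1 (Lower Bound).** *For all $d,m\ge1$, there are $m$ functions in $\mathrm{Lip}(1)$, with $x_0=0$ and $D=1$, that have $V_f\le m$ and hence $C_f(\varepsilon)\le1+\ln m$. Any algorithm that reaches regret $1/(8m)$ with probability $1/2$ on each of them needs at least $m/2$ evaluations.*

That example uses isolated points. The next result shows that capacity is the correct price for choosing among rivals, whatever their geometry.

**Theorem 4 (Exact Exponent for Every Set).** *Let $S\subset\mathbb R^d$ be nonempty and compact, let $C=\mathrm{Cap}_\sigma(S)$, and let $B\ge6(1+2C)$ be a precision. Let $n(S)$ be the least budget with which some algorithm, for every Lipschitz $f:\mathbb R^d\to[0,1]$, outputs with probability at least $1/2$ a point $\mu\in S$ with $F_\sigma(\mu)\ge\max_SF_\sigma-1/B$. Then for every $\theta\in(0,1]$,*
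$$\frac{e^{C}}{11(1+2C)}-6(1+2C)\ \le\ n(S)\ \le\ e^{(1+\theta)C}B^{O(1/\theta)}\ln\Big(2+\frac{\operatorname{diam}S}{\sigma}\Big).$$

Thus $\ln n(S)=(1+o(1))\,C$ whenever $C$ is large compared with $\ln B$ and $\ln\ln(3+\operatorname{diam}S/\sigma)$.

## 6 Benchmark Analysis

We now apply Theorem 1 to two standard families. The results are analytical, and we report no experiments.

Malherbe and Vayatis (2017) prove exponential convergence when $f$ decays at least linearly from its maximum. The budget in their bound is exponential in $d$ even if the slope of decay equals $k$. We determine the correct dependence.

**Theorem 5 (Linear Growth).** *Let $\gamma\in(0,1]$. Suppose $f\in\mathrm{Lip}(k)$ and $f^\star-f(x)\ge\frac{k}{1+\gamma}\|x-x^\star\|$ for all $x$. Then for $0<\varepsilon\le kD$,*
$$n_f(\varepsilon,\delta)\le e^{O(\gamma^2d)}\,(2d)^{O(1)}\,\ln^3\frac{2kD}{\varepsilon\delta}.$$
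*Conversely, any algorithm that reaches regret $kD/2$ with probability $1/2$ on all such functions needs at least $\frac14e^{\gamma^2d/8}$ evaluations.*

This class therefore has polynomial complexity exactly when $\gamma=O(\sqrt{\ln d/d})$. Its volume ratio can be $(1+\gamma)^d$, which is about $e^{\sqrt d}$ at $\gamma=1/\sqrt d$. So volumes overestimate the cost superpolynomially, even after their dimension-dependent constants have been removed.

The second family consists of rotated and shifted separable functions.

**Theorem 6 (Separable in an Unknown Basis).** *Let $u_1,\dots,u_d$ be orthonormal, let $\kappa\ge1$, and let*
$$f(x)=f^\star-\sum_{j=1}^d\varphi_j\big(\langle u_j,x-x^\star\rangle\big),\qquad t^2\le\varphi_j(t)\le\min\{\kappa t^2,\ t^2+\kappa D^2\},$$
*where the $\varphi_j$ are otherwise arbitrary Borel functions. Then for $0<\varepsilon\le D^2$,*
$$n_f(\varepsilon,\delta)\le\big(de^{\kappa}\big)^{O(1)}\ln^3\frac{2D^2}{\varepsilon\delta}.$$
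*For the Rastrigin profile $\varphi_j(t)=t^2+10(1-\cos2\pi t)$ and any precision $B\ge3600\,d$, we also have $\mathrm{Cap}_\sigma(\mathrm{Riv}_\sigma(x^\star))\le1/2$ at every scale.*

These functions can have exponentially many local maxima, and their blurred maximizer can jump as $\sigma$ decreases. GCS is told neither the basis nor that $f$ is separable.

## 7 Discussion

GCS saves evaluations by spending computation. It scans a net of exponential size and computes Gaussian integrals, so it is not a polynomial-time method. Its polynomial factors are also large, and we have not optimized them. In small dimension, SequOOL has better logarithmic factors.

The lower bounds have a specific scope. Proposition 1 is a minimax statement over functions of bounded capacity. Theorem 4 holds for every set but concerns one scale. Neither says that $e^{C_f(\varepsilon)}$ evaluations are necessary for each individual $f$, and a route can have smaller capacity than $C_f(\varepsilon)$. Finally, like every method that does not know $k$, GCS gives no certificate of optimality.

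## 8 Conclusion

A Lipschitz function with unknown constant can be maximized with a number of evaluations governed by the Shannon capacity of its rivals, with only polynomial overhead in the dimension. The leading exponent is optimal. The bound recovers the classical covering rates up to lower-order terms, and it is polynomial on standard multimodal families for which covering bounds are exponential.

## Appendix A: Proofs

### A.1 Preliminaries

We use the following known facts. In them, $X$ takes finitely many values and is independent of $\xi$.

**(P1) Gaussian Poincaré inequality.** For Lipschitz $\psi$, $\operatorname{Var}\psi(\xi)\le\mathbb E\|\nabla\psi(\xi)\|^2$.

**(P2) Transport** (Talagrand, 1996). If $A$ is closed and $\mathbb P(\xi\in A)\ge p>0$, then $\mathbb E\operatorname{dist}(\xi,A)^2\le2\ln(1/p)$. This is the inequality $W_2^2\le2\,\mathrm{KL}$ for the Gaussian conditioned on $A$.

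**(P3) I-MMSE** (Guo et al., 2005). The function $I(s)=I(X;\sqrt s\,X+\xi)$ is concave, with $I(0)=0$ and $2I'(1)=\mathbb E\|X-\mathbb E[X\mid X+\xi]\|^2$. Hence $I(s)\le sI(1)$ for $s\ge1$, and this mean squared error is at most $2I(1)$.

**(P4) Capacity and divergence** (Polyanskiy and Wu, 2025). For any probability density $\nu$, $\mathrm{Cap}_\sigma(S)\le\sup_{\mu\in S}\mathrm{KL}(G_{\mu,\sigma}\|\nu)$. For finite $S$ an optimal input exists. Its output density $\nu$ satisfies $\mathrm{KL}(G_{\mu,\sigma}\|\nu)=\mathrm{Cap}_\sigma(S)$ for every $\mu$ in its support.

**(P5) Feinstein's lemma** (Feinstein, 1954; Polyanskiy and Wu, 2025). Let $\nu$ be the density of $Y=X+\xi$, and let $\imath=\ln(G_{X,1}(Y)/\nu(Y))$. For $a\in(0,1)$ and $t\in\mathbb R$, there are $m\ge e^t\big(\mathbb P(\imath\ge t)-a\big)$ points $c_j$ in the support of $X$ and disjoint Borel sets $E_j$ with $\int_{E_j}G_{c_j,1}\ge a$.

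**(P6) Spherical caps** (Ball, 1997). For $y$ uniform on the unit sphere, $\mathbb P(|\langle x,y\rangle|>t\|x\|)\le2e^{-dt^2/2}$.

We also need two elementary formulas. If $\sigma'^2=(1-a)\sigma^2$ with $0\le a<1$, direct integration gives
$$1+\chi^2:=\int\frac{G_{\mu',\sigma'}^2}{G_{\mu,\sigma}}=(1-a^2)^{-d/2}\exp\frac{\|\mu'-\mu\|^2}{(1+a)\sigma^2}.\tag{2}$$
For $a=1/B$, the first factor is at most $1+d/B^2$. By Cauchy–Schwarz,
$$|F_{\sigma'}(\mu')-F_\sigma(\mu)|\le\chi\,v_\sigma(\mu),\qquad\int|G_{\mu',\sigma'}-G_{\mu,\sigma}|\le\chi.\tag{3}$$

### A.2 Proof of Lemma 1

Write $G=G_{\mu,\sigma}$, $F=F_\sigma(\mu)$, $v=v_\sigma(\mu)$ and $q=\min\{G,B^4U\}$. Coverage means that $\int(G-q)\le B^{-3}$. Since $U\le\Sigma$, we have $0<w\le B^4$. For one block, set
$$P=B^{-8}\sum_iw(x_i)\big(f(x_i)-F\big),\qquad Q=B^{-8}\sum_iw(x_i).$$
The error of (1) is $P/Q$.

We have $\mathbb EQ=\int q\ge1-B^{-3}$. Since $\int G\,(f-F)=0$, Cauchy–Schwarz gives
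$$|\mathbb EP|=\Big|\int(G-q)(f-F)\Big|\le B^{-3/2}v .$$
Independence and the bound $\Sigma w^2=qw\le B^4G$ give $\operatorname{Var}Q\le B^{-4}$ and $\operatorname{Var}P\le B^{-4}v^2$.

By Chebyshev's inequality, with probability at least $7/8$ both $|Q-\mathbb EQ|\le4B^{-2}$ and $|P-\mathbb EP|\le4B^{-2}v$. On that event,
$$\Big|\frac PQ\Big|\le\frac{B^{-3/2}+4B^{-2}}{0.99}\,v\le\frac v{2B}.$$
By Hoeffding's inequality, half or more of the $T$ blocks fail with probability at most $e^{-2T(3/8)^2}\le e^{-T/4}$. ∎

### A.3 Proof of Lemma 2

Rescale so that $\sigma=1$. Write $G_j=G_{c_j,1}$, also for the corresponding measure, and let $\Sigma=\sum_jG_j$.

*Step 1: a subcode.* Partition $\mathbb R^d$ into Borel sets $E_j$ on which $G_j$ is the largest density. Then $\sum_jG_j(E_j)\ge\alpha M$. Let $A_j=\{G_j\ge\frac\alpha2\Sigma\}$, which is closed. We have
$$\sum_jG_j(E_j\setminus A_j)\le\frac\alpha2\int\Sigma=\frac{\alpha M}2,$$
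so $\sum_jG_j(A_j)\ge\alpha M/2$. Therefore the set $\mathcal J=\{j:G_j(A_j)\ge\alpha/4\}$ has at least $\alpha M/4$ elements.

*Step 2: concavity.* For $j\in\mathcal J$, define
$$\psi_j(u)=\ln\frac{|\mathcal J|\,G_j(c_j+u)}{\sum_{l\in\mathcal J}G_l(c_j+u)}=-\ln\Big(\frac1{|\mathcal J|}\sum_{l\in\mathcal J}e^{\langle c_l-c_j,u\rangle-\|c_l-c_j\|^2/2}\Big).$$
The second expression shows that $\psi_j$ is concave and that $\psi_j(u)\ge-\|u\|^2/2$. The first shows that $\psi_j\ge t:=\ln(\alpha^2M/8)$ on $A_j-c_j$.

Put $\eta=\theta/5$, and let $a$ be a point of $A_j-c_j$ nearest to $\xi$. Then $(1-\eta)\xi=(1-\eta)a+\eta u$ with $u=\frac{1-\eta}\eta(\xi-a)$. Concavity gives
$$\psi_j\big((1-\eta)\xi\big)\ge(1-\eta)t-\frac{(1-\eta)^2}{2\eta}\operatorname{dist}(\xi,A_j-c_j)^2 .$$
Taking expectations and using (P2),
$$\mathbb E\,\psi_j\big((1-\eta)\xi\big)\ge(1-\eta)\Big(t-\frac1\eta\ln\frac4\alpha\Big).\tag{4}$$

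*Step 3: a slightly less noisy channel.* Let $J$ be uniform on $\mathcal J$, and let $Y=c_J+(1-\eta)\xi$. Consider the conditional distribution $r(j\mid y)=G_j(y)/\sum_{l\in\mathcal J}G_l(y)$. Conditional entropy is at most cross-entropy, so
$$I(J;Y)\ge\ln|\mathcal J|+\mathbb E\ln r(J\mid Y)=\mathbb E\,\psi_J\big((1-\eta)\xi\big).$$
By (P3), $I(J;Y)\le(1-\eta)^{-2}C$. Together with (4), this gives
$$t\le(1-\eta)^{-3}C+\frac1\eta\ln\frac4\alpha .$$
Finally, $(1-\eta)^{-3}\le1+5\eta$ for $\eta\le1/5$, and $\ln M\le t+2\ln(4/\alpha)$. This proves the inequality. For $\alpha=B^{-8}$ and $B\ge128$, we have $7\ln(4/\alpha)\le58\ln B$. ∎

### A.4 Proof of Theorem 1

Consider a run at precision $B$ with $H\ge L$ and $M\ge e^{(1+\theta)C}B^{60/\theta}$.

*All estimates are accurate.* Since $\sigma_0/\sigma_h\le e^{H/B}$, a volume comparison gives
$$|\mathcal N_h|\le\big(3B^9e^{H/B}\big)^d\le e^{B^2+H}.$$
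The list in each round is determined by the current codebook, and the blocks are drawn afresh. We may therefore apply Lemma 1 conditionally on the past. Outside an event of probability at most $He^{B^2+H-T/4}\le e^{-H/2}$, every listed point in every round satisfies
$$|\hat F(\mu)-F_{\sigma_h}(\mu)|\le v_{\sigma_h}(\mu)/(2B).\tag{5}$$
Assume this from now on.

*The invariant.* Let $U_h$ be the pointwise maximum of the codebook after round $h$. We claim that for each $h\le L$,
$$\int(G_{z,\sigma_h}-U_h)_+\le2\alpha\quad\text{for some }z\in Z_h.\tag{6}$$
This holds for $h=0$. Suppose $z$ satisfies it at $h-1$. Take $z'$ from Definition 4, and $\tilde z\in\mathcal N_h$ within $\alpha\sigma_h$ of $z'$. Write $G=G_{z,\sigma_{h-1}}$ and $\tilde G=G_{\tilde z,\sigma_h}$.

By (2), $\int\tilde G^2/G\le(1+d/B^2)\,e^{(\sqrt{\ln B}+\alpha)^2}\le2B$. Since $(x-y)_+\le x^2/(4y)$ for $y>0$,
$$\int(\tilde G-B^4U_{h-1})_+\le\int(\tilde G-B^4G)_++B^4\int(G-U_{h-1})_+\le\frac{2B}{4B^4}+2B^{-4}\le B^{-3}.$$
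So $\tilde z$ is listed in round $h$.

By (2) and (3), $|F_{\sigma_h}(\tilde z)-F_{\sigma_h}(z')|\le2\alpha\,s_{\sigma_h}(z')$ and $\int(G_{z',\sigma_h}-\tilde G)_+\le\alpha$. Also $v_{\sigma_h}(\tilde z)\le s_{\sigma_h}(z')$. Hence (5) yields
$$\hat F(\tilde z)\ge F_{\sigma_h}(z')-s_{\sigma_h}(z')/B.\tag{7}$$

If the scan reaches $\tilde z$, then $\int(\tilde G-U_h)_+\le\alpha$, whether or not $\tilde G$ is added. In that case $z'$ satisfies (6).

Otherwise, $M$ centres are accepted before $\tilde z$. Each has an estimate of at least $\hat F(\tilde z)$, so each is a rival of $z'$ by (5) and (7). Moreover $\int U_h\ge\alpha M$. By Lemma 2, they cannot all lie in $\mathrm{Riv}_{\sigma_h}(z')\setminus Z_h$. One of them therefore lies in $Z_h$, and it satisfies (6). This proves the claim.

*The regret.* Each $\hat F(\mu)$ is a weighted average of observed values. So (7) at $h=L$ shows that some observed value is at least $f^\star-\varepsilon$.

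*The cost.* Apply the above with $\theta/2$ in place of $\theta$. Take the least powers of two
$$M\ge e^{(1+\theta/2)C}B^{120/\theta},\qquad H\ge\max\{L,\,2\ln(1/\delta)\},$$
and put $K=B^{10}MH^2$. At most $(1+\log_2K)^3$ runs are performed up to and including this one, and each costs at most $9K$ evaluations. The logarithmic factor is absorbed by the bounds $(1+C)^3=O(\theta^{-3}e^{\theta C/2})$ and $\ln^3(2H)=O(H)$. ∎

### A.5 Proof of Theorem 2

Let $L$ be the least integer with $2k\sigma_L\sqrt d\le\varepsilon$. Then
$$1\le L\le1+2B\ln\frac{2kBD\sqrt d}{\varepsilon},\qquad \sigma_L\ge\frac{\varepsilon}{4k\sqrt d}.$$
Set $Z_h=\{x^\star\}$ for $1\le h\le L$. Since $\|x^\star-x_0\|\le D\le\sigma_0$, this is a route of capacity at most $C_f(\varepsilon)$. It has accuracy $\varepsilon$ because
$$F_{\sigma_L}(x^\star)-s_{\sigma_L}(x^\star)/B\ge f^\star-k\sigma_L(\sqrt d+1/B).$$
Theorem 1 gives the result. ∎

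### A.6 Proof of Theorem 3

Assume $V_f<\infty$. Let $g=f^\star-f$, and define
$$\nu(x)=\frac{(2\pi\sigma^2)^{-d/2}}{W}\exp\Big(-\frac{g(x)^2}{2k^2\sigma^2}\Big),$$
where $W$ normalizes $\nu$. Each sublevel set of $g/k$ has at most $V_f$ times the volume of the corresponding sublevel set of $\|x\|$. The layer-cake formula therefore gives $W\le V_f$.

If $\mu$ is a rival of $x^\star$, then
$$\mathbb Eg(\mu+\sigma\xi)\le\mathbb Eg(x^\star+\sigma\xi)+2k\sigma/B\le k\sigma(\sqrt d+2/B).$$
By (P1), the variance of $g(\mu+\sigma\xi)$ is at most $k^2\sigma^2$. Hence $\mathbb Eg(\mu+\sigma\xi)^2\le k^2\sigma^2(d+2)$, and
$$\mathrm{KL}(G_{\mu,\sigma}\|\nu)=\ln W+\frac{\mathbb Eg(\mu+\sigma\xi)^2}{2k^2\sigma^2}-\frac d2\le\ln V_f+1 .$$
The first claim follows from (P4).

For the second claim, let
$$f_\varepsilon(x)=\max\big\{\min\{f(x),f^\star-\varepsilon\},\ f^\star-k\|x-x^\star\|\big\}.$$
This function is $k$-Lipschitz and equals $f$ outside $\mathcal X_\varepsilon$. Its level set at gap $r$ is $\mathcal X_r$ for $r\ge\varepsilon$, and $\mathbb B(x^\star,r/k)$ for $r<\varepsilon$. Thus $V_{f_\varepsilon}=V_f(\varepsilon)$.

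With the same randomness, GCS behaves identically on $f$ and $f_\varepsilon$ until it first evaluates a point of $\mathcal X_\varepsilon$. Apply the first claim and Theorem 2 to $f_\varepsilon$, at the smallest precision. ∎

### A.7 Proof of Proposition 1

Let $c_j=(j/m)e_1$ for $1\le j\le m$, and let $\varepsilon=1/(8m)$. Define
$$f_0(x)=-\max\big\{2\varepsilon,\ \min_i\|x-c_i\|\big\},\qquad f_j(x)=\max\big\{f_0(x),\ -\|x-c_j\|\big\}.$$
Each $f_j$ is 1-Lipschitz and has maximum $0$. Its level set at gap $r$ lies in $\bigcup_i\mathbb B(c_i,r)$, so $V_{f_j}\le m$.

The balls $\mathbb B(c_j,2\varepsilon)$ are disjoint, and $f_j=f_0\le-2\varepsilon$ outside the $j$-th ball. For a fixed random seed, an algorithm can succeed on $f_j$ only if its run on $f_0$ queries that ball. With $n$ evaluations, its success probability averaged over $j$ is at most $n/m$. ∎

### A.8 Proof of Theorem 4

Rescale so that $\sigma=1$.

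*Upper bound.* Take an $\alpha$-net of $S$, contained in $S$, with at most $(1+2\operatorname{diam}S/\alpha)^d$ points. Scan it in any order, adding every acceptable Gaussian to a codebook. By Lemma 2, fewer than $e^{(1+\theta)C}B^{60/\theta}$ are added. At the end, every net point is covered.

Since $v_1\le1/2$, Lemma 1 shows that $O(d\ln(2+\operatorname{diam}S/\alpha))$ blocks estimate $F_1$ within $1/(4B)$ on the whole net, with probability at least $1/2$. By (3), the net point with the best estimate is then within $1/(2B)+\alpha\le1/B$ of the maximum over $S$.

*Lower bound.* Choose a finite subset of $S$ with capacity $C'\ge C-0.01$, and let $X$ be an optimal input for it. Define $Y$ and $\imath$ as in (P5).

By (P4), $\mathbb E[\imath\mid X]=C'$. The gradient of $\imath$ with respect to $\xi$ is $X-\mathbb E[X\mid Y]$. So (P1), applied conditionally on $X$, and (P3) give $\operatorname{Var}\imath\le2C$. By Cantelli's inequality,
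$$\mathbb P(\imath\ge C'-1)\ge p:=\frac1{1+2C}.$$

Now (P5), with $a=p/2$, provides $m\ge\frac p2e^{C'-1}$ points $c_j\in S$ and disjoint sets $E_j$ with $\int_{E_j}G_{c_j,1}\ge p/2$. Choose compact sets $K_j\subseteq E_j$ that keep mass at least $p/3$. For large $k$, the Lipschitz functions $f_j=(1-k\operatorname{dist}(\cdot,K_j))_+$ have disjoint supports. Their blurs $F^{(j)}$ satisfy
$$\max_SF^{(j)}\ge p/3,\qquad\sum_jF^{(j)}\le1 .$$
Since $1/B\le p/6$, any one output is correct for at most $6/p$ indices $j$.

Fix the random seed and run the algorithm for at most $n$ evaluations on the zero function. It touches at most $n$ supports, and it behaves identically on every other $f_j$. Its average success probability is thus at most $(n+6/p)/m$. Consequently,
$$n\ge\frac m2-\frac6p\ge\frac{p\,e^C}{11}-\frac6p .\qquad∎$$

### A.9 Proof of Theorem 5

*Upper bound.* Put $\eta=6\gamma+11/d$.

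Suppose first that $\eta>1$. Then $\gamma>1/12$ or $d<22$, so $\ln V_f\le d\ln(1+\gamma)\le12\gamma^2d+22$. Theorem 3 with $\theta=1$ gives the claim.

Now suppose $\eta\le1$. Take the least precision with $\ln B\ge\eta^2d$, so that $B=O(d\,e^{72\gamma^2d})$. For $h\ge1$, let $R_h=\sigma_h\sqrt d$ and $Z_h=\mathbb B(x^\star,R_h)\subseteq\Omega$. For $z\in Z_{h-1}$, choose
$$z'=x^\star+(1-\eta)(z-x^\star).$$
The step has length at most $\eta\sigma_{h-1}\sqrt d\le\sigma_{h-1}\sqrt{\ln B}$. Since $\eta\ge1/B$, we have $\|z'-x^\star\|^2\le(1-\eta)R_h^2$.

Let $\mu$ be a rival of $z'$, and let $\rho=\|\mu-x^\star\|$. By (P1), $\mathbb E\|\mu+\sigma_h\xi-x^\star\|\ge(\rho^2+R_h^2-\sigma_h^2)^{1/2}$. The growth condition and the definition of a rival give
$$\sqrt{\rho^2+R_h^2-\sigma_h^2}\le(1+\gamma)\big(R_h\sqrt{2-\eta}+2\sigma_h/B\big).$$
Square this and divide by $R_h^2$, using $\sigma_h/B\le R_h/d$:
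$$\frac{\rho^2}{R_h^2}+1-\frac1d\le(1+3\gamma)\Big(2-\eta+\frac{10}d\Big)\le2-\eta+\frac{10}d+6\gamma=2-\frac1d .$$
Thus every rival lies in $Z_h$, and the route has capacity $0$. At length $L$, its accuracy is at most $\sqrt2\,kR_L+k\sigma_L/B\le2k\sigma_L\sqrt d$. Choose $L$ as in A.5 and apply Theorem 1 with $\theta=1$.

*Lower bound.* Normalize to $k=D=1$ and $x_0=0$. Define $t$ by $(1+t)/(1-t)=(1+\gamma)^2$, so that $\gamma/2\le t\le3/5$. Let $b(x)=\sqrt{(1-t)(1+\|x\|^2)}$, which always exceeds $1/2$. For a unit vector $y$, set
$$f_y(x)=-\operatorname{median}\Big\{\frac{\|x-y\|}{1+\gamma},\ b(x),\ \|x-y\|\Big\}.$$
This function is 1-Lipschitz, has maximum $0$ at $y$, and satisfies the growth condition.

If $|\langle x,y\rangle|\le t\|x\|$, then $\|x-y\|^2/(1+\|x\|^2)\in[1-t,1+t]$, and so $f_y(x)=-b(x)$. Draw $y$ uniformly from the sphere. An algorithm can succeed only if its run on $-b$ queries a point that violates this inequality. By (P6), that has probability at most $2ne^{-\gamma^2d/8}$. ∎

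### A.10 Proof of Theorem 6

Use the coordinates $t_j=\langle u_j,\mu-x^\star\rangle$, and let $\rho=\|\mu-x^\star\|$. The blurred gap $g_h=f^\star-F_{\sigma_h}$ is separable:
$$g_h(\mu)=\sum_j\varphi_{j,h}(t_j).$$
Each $\varphi_{j,h}$ is continuous, and
$$\varphi_{j,h}(t)\ge t^2+\sigma_h^2,\qquad\varphi_{j,h}(0)\le\min\{\kappa\sigma_h^2,\ \sigma_h^2+\kappa D^2\}.\tag{8}$$
In particular, $g_h^\star:=\min g_h$ is attained and is at most $\kappa d\sigma_h^2$.

*Fluctuations.* An isotropic Gaussian vector $Y$ with any mean satisfies $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$. Since $0\le f^\star-f(x)\le\kappa\|x-x^\star\|^2$,
$$s_\sigma(\mu)\le\sqrt3\,\kappa\big((\rho+\sigma)^2+d\sigma^2\big)\le6\kappa(\rho^2+d\sigma^2).\tag{9}$$
Take the least precision $B\ge\max\{e^{4\kappa},\,55\kappa^2d^3\}$, and put $\eta=6\kappa\sqrt d/B\le1/5$. From (2), (3), (8) and (9),
$$s_{\sigma_h}/B\le\eta\,g_h,\qquad|g_h-g_{h-1}|\le\eta\,g_{h-1}.\tag{10}$$

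*The route.* For $h\ge1$, let $Z_h=\{g_h\le g_h^\star+\sigma_h^2\}$. By separability and (8), every point of $Z_h$ has $|t_j|\le\sqrt\kappa\,\sigma_h$ for all $j$. Hence $Z_h\subseteq\Omega$.

Given $z\in Z_{h-1}$, we choose $z'$ so that
$$g_{h-1}(z')\le g_{h-1}^\star+(1-1/d)\,\sigma_{h-1}^2 .\tag{11}$$

- If $h=1$, let $z'$ minimize $g_0$. By (8), it lies within $(1+\sqrt{\kappa d})D\le\sigma_0$ of $x_0$.
- If $h\ge2$, take the coordinate of $z$ at which $\varphi_{j,h-1}$ exceeds its minimum the most, and move it to a minimizer. This removes at least a fraction $1/d$ of the excess $g_{h-1}(z)-g_{h-1}^\star$. The step has length at most $2\sqrt\kappa\,\sigma_{h-1}\le\sigma_{h-1}\sqrt{\ln B}$.

Let $\mu$ be a rival of $z'$ at scale $\sigma_h$. By (10),
$$g_h(\mu)\le\frac{(1+\eta)^2}{1-\eta}\,g_{h-1}(z')\le(1+4\eta)\,g_{h-1}(z'),\qquad g_h^\star\ge(1-\eta)\,g_{h-1}^\star .$$
Combining these with (11) gives
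$$g_h(\mu)-g_h^\star\le\Big(1-\frac1d+9\eta\kappa d\Big)\sigma_{h-1}^2\le\Big(1-\frac1B\Big)\sigma_{h-1}^2=\sigma_h^2 .$$
So all rivals of $z'$, including $z'$ itself, lie in $Z_h$. The route has capacity $0$. At length $L$, its accuracy is at most $(1+\eta)(\kappa d+1)\sigma_L^2\le4\kappa d\sigma_L^2$. A length $L=B^{O(1)}\ln(2D^2/\varepsilon)$ therefore suffices, and Theorem 1 with $\theta=1$ gives the stated bound.

*Rastrigin.* This profile satisfies $0\le\varphi_j(t)\le200\,t^2$, so (9) holds with $\kappa=200$. Direct integration gives
$$F_\sigma(x^\star)-F_\sigma(\mu)=\rho^2+10\,e^{-2\pi^2\sigma^2}\sum_j(1-\cos2\pi t_j)\ge\rho^2 .$$
A rival of $x^\star$ therefore satisfies $\rho^2\le1200\,(\rho^2+2d\sigma^2)/B$. When $B\ge3600\,d$, this forces $\rho\le\sigma$. Applying (P4) with $\nu=G_{x^\star,\sigma}$ bounds the capacity by $1/2$. ∎
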